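\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\dz}[1]{\left\Vert#1\right\Vert_{\Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Resolution of the $p$-value plot]{The Resolution of the $p$-Value Plot for a Generalized Pareto Copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $\chi^2$-test of Aulbach and Falk for a $\delta$-neighborhood of a generalized Pareto copula (GPC) compares the numbers of exceedances over the thresholds $1-c/j$, $1\le j\le k$, and its $p$-value is plotted against $c$. We ask how small a departure from a GPC this plot is sure to reveal. The answer involves the number $\pi(k)$ of primes up to $k$: with $N$ expected exceedances per margin, departures of any order below $N^{-1/2+1/(2\pi(k))}$ can leave the limit distribution of the plot unchanged. For every grid of thresholds we express the exact order of the resolution by a problem of simultaneous Diophantine approximation. The best order that $k$ thresholds in fixed ratios can achieve is $N^{-1/2+1/(2(k-1))}$. Two thresholds with a randomly drawn ratio achieve $N^{-1/2}$, which no test can improve. These results hold in arbitrary dimension and for copula processes.
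\end{abstract}

\maketitle

\section{Introduction}

Let $\bm U=(U_1,\dots,U_d)$, $d\ge2$, be a random vector (rv) with uniform margins, so that its distribution function (df) is a copula $C$. By Aulbach, Bayer and Falk (2012, Corollary 2.2), $C$ belongs to the max-domain of attraction of an extreme value df if and only if (iff)
\begin{equation}\label{eq:mda}
C(\bm u)=1-\norm{\bm 1-\bm u}_D+o(\norm{\bm 1-\bm u}_D),\qquad \bm u\uparrow\bm 1,
\end{equation}
for some norm $\norm\cdot_D$. One calls $C$ a \emph{generalized Pareto copula} (GPC) if the remainder vanishes near $\bm 1$, and says that $C$ is in the \emph{$\delta$-neighborhood} of a GPC if the remainder is $O(\norm{\bm 1-\bm u}_D^{1+\delta})$. Put
\[
p(c):=P\Bigl(\max_{1\le i\le d}U_i>1-c\Bigr),\qquad \theta(c):=\frac{p(c)}c\in[1,d],\qquad 0<c\le1.
\]
For a GPC the function $\theta$ is constant near zero, and its value there is the extremal coefficient.

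Fix $k\ge2$ and a \emph{grid} $1=t_1>t_2>\dots>t_k>0$. Among $n$ independent copies of $\bm U$, let $n_j(c)$ be the number of those with a component above $1-ct_j$, and put
\begin{equation}\label{eq:T}
T_n(c):=\frac{\sum_{j=1}^k\bigl(M_j(c)-\bar M(c)\bigr)^2}{\bar M(c)},\qquad M_j(c):=\frac{n_j(c)}{t_j},\quad \bar M:=\frac1k\sum_{j=1}^kM_j,
\end{equation}
with $0/0:=0$. For the \emph{harmonic grid} $t_j=1/j$ this is the statistic of Aulbach and Falk (2013). Their Theorem 4.1 states that in a $\delta$-neighborhood
\begin{equation}\label{eq:AF}
T_n(c_n)\to_D\sum_{i=1}^{k-1}\frac{\xi_i^2}{4\sin^2(i\pi/(2k))}
\end{equation}
with independent standard normal $\xi_i$, provided that
\begin{equation}\label{eq:adm}
c_n\to0,\qquad nc_n\to\infty,\qquad nc_n^{1+2\delta}\to0.
\end{equation}
As $c$ is hard to choose, they recommend plotting the $p$-value against $c$, and they leave the analysis of this plot to future work. We ask: \emph{How small a departure from a GPC is the plot sure to reveal, and how does this depend on the grid?}

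The distribution of the plot depends on $C$ only through $\theta$, so we measure departures by $\theta$ as well. Unless stated otherwise, $0<c_n\le1/2$, $N:=nc_n\to\infty$, and the plot is drawn over $I_n:=[c_n/R,c_n]$ with a fixed $R\ge t_k^{-2}$. The departure on this range is
\[
\osc_n(C):=\sup_{c,c'\in I_n}\log\frac{\theta(c)}{\theta(c')}.
\]
Since $\theta$ can be estimated on $I_n$ with a relative error of order $N^{-1/2}$, one might expect this to be the resolution of the plot. This is wrong for every grid. We show that the resolution is
\begin{equation}\label{eq:r}
r(N):=\Bigl(\min_{\omega\ge1/(2A)}\bigl(\omega+N^{1/2}\Delta(\omega)\bigr)\Bigr)^{-1},\qquad \Delta(\omega):=\max_{2\le j\le k}\dz{\omega a_j},
\end{equation}
where $a_j:=\log(1/t_j)$, $A:=a_k$, and $\dz x$ is the distance from $x$ to the nearest integer. Departures of larger order always drive the smallest plotted $p$-value to zero. For every smaller order there are departures under which the plot has the same limit as under a GPC.

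For the harmonic grid, $r(N)$ is at least of order $N^{-1/2+1/(2\pi(k))}$. Thus $k=2$ resolves nothing, $k=3$ and $k=4$ resolve at best $N^{-1/4}$, and $k=5$ and $k=6$ at best $N^{-1/3}$. We also prove polynomial upper bounds whose exponent tends to $-1/2$ as $k$ grows. We do not determine the numerical value of the exponent for the harmonic grid. Already for $k=3$ this turns out to be equivalent to finding the irrationality exponent of $\log3/\log2$, which is an open problem.

Other tests for a GPC or for condition \eqref{eq:mda} are due to Falk and Michel (2009) and Einmahl, de Haan and Li (2006); see Falk, Padoan and Wisheckel (2019) for more on $\delta$-neighborhoods. Kojadinovic, Segers and Yan (2011) test max-stability through finitely many scale factors. The power calculation in Aulbach and Falk (2013, Section 4.1) concerns a single value of $c$ and a remainder term of power type. We know of no earlier result on the resolution of the plot.

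The qualitative background is classical. One scale factor does not exclude log-periodic behavior, which leads to max-semistable laws (Canto e Castro, de Haan and Temido, 2001). For monotone functions, two factors with incommensurable logarithms do exclude it (Bingham, Goldie and Teugels, 1987, Section 1.10). The closest quantitative relatives of our results come from boxcar deconvolution, where Diophantine properties of the box widths govern the rates of estimation (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006), and from the work of Tijdeman (1974) on gaps between integers composed of small primes.

Section \ref{sec:copula} introduces the copulas that will turn out to be least favorable. Section \ref{sec:plot} gives the limit of the plot and a converse of \eqref{eq:AF}, which holds iff $k\ge3$. In Section \ref{sec:res} we prove that \eqref{eq:r} is the resolution, find optimal grids and study the harmonic one. Section \ref{sec:random} shows that a random grid of two points attains the optimal order $N^{-1/2}$. Unknown margins and processes are treated in Section \ref{sec:ext}.

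\section{A copula that two thresholds cannot detect}\label{sec:copula}

Aulbach and Falk (2013, Lemma 2.1) use a term $\sin(\log u)$ to construct a copula that violates \eqref{eq:mda}. The following family borrows this idea. Its frequency is a free parameter, and its function $\theta$ is explicit.

\begin{lemma}\label{lem:copula}
Let $\omega>0$ and $\eps\ge0$ satisfy $\eps(1+2\pi\omega)\le1/3$. In each dimension $d\ge2$ there is a copula $C_{\eps,\omega}$ with
\begin{equation}\label{eq:theta}
\theta(c)=\tfrac32\bigl(1+\eps\sin(2\pi\omega\log c)\bigr),\qquad 0<c\le\tfrac12.
\end{equation}
For $\eps=0$ it is a GPC, denoted by $C_0$. For $\eps>0$ it is in no max-domain of attraction. Nevertheless, if $k=2$, $t_2=1/2$ and $\omega=1/\log2$, then \eqref{eq:AF} holds for every sequence $c_n\le1/2$ with $nc_n\to\infty$.
\end{lemma}

Note that $k=2$ is the value used in the simulations of Aulbach and Falk (2013).

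\begin{proof}[Proof of Lemma \ref{lem:copula}]
We may assume $d=2$, since components can be repeated. Let $w:(0,1)\to[0,1]$ be measurable with $w(u)=w(1-u)$, and let $U,V$ be independent and uniform on $(0,1)$. Put $U_1:=U$. Put $U_2:=U$ if $V\le w(U)$, and $U_2:=1-U$ otherwise. Then $U_2$ has density $w(u)+1-w(1-u)=1$, and the copula of $(U_1,U_2)$ satisfies
\begin{equation}\label{eq:w}
1-C(1-x_1,1-x_2)=x_1+x_2-\int_0^{\min(x_1,x_2)}w(u)\,du,\qquad 0\le x_1,x_2\le\tfrac12.
\end{equation}
With $\theta$ as in \eqref{eq:theta}, choose $w(u):=2-(u\theta(u))'$ for $u\le1/2$. This is admissible because
\begin{equation}\label{eq:wbound}
\abs{w-\tfrac12}\le\tfrac32\eps(1+2\pi\omega)\le\tfrac12,
\end{equation}
and it yields \eqref{eq:theta}. For $\eps=0$ the right-hand side of \eqref{eq:w} is the norm $(\norm{\bm x}_1+\norm{\bm x}_\infty)/2$. For $\eps>0$ the function $\theta$ has no limit at zero, so \eqref{eq:mda} fails.

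If $\omega=1/\log2$, then $p(c/2)=p(c)/2$. Given $n_1=n_1(c_n)$, the count $n_2=n_2(c_n)$ is therefore binomial $B(n_1,1/2)$. As $n_1\to\infty$ in probability,
\[
T_n(c_n)=\frac{(n_1-2n_2)^2}{n_1+2n_2}\to_D\frac{\xi_1^2}2.\qedhere
\]
\end{proof}

\section{The $p$-value plot and $\delta$-neighborhoods}\label{sec:plot}

The asymptotic $p$-value is a fixed continuous decreasing function of $T_n(c)$, so it suffices to study the curve $c\mapsto T_n(c)$. Its behavior is governed by
\[
\eta(c):=\max_{2\le j\le k}\abs{\log\theta(ct_j)-\log\theta(c)}.
\]
In what follows, the $n$ observations may come from a copula $C_n$ that depends on $n$, as may its dimension. We then write $p_n,\theta_n,\eta_n$. With a standard Brownian motion $B$, put
\[
\mathcal T(s):=\frac1s\sum_{j=1}^k\Bigl(\frac{B(st_j)}{t_j}-\frac1k\sum_{i=1}^k\frac{B(st_i)}{t_i}\Bigr)^2,\qquad s\in[1/R,1].
\]

\begin{lemma}\label{lem:plot}
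\begin{enumerate}
\item[(i)] If $\theta_n(c_n)$ is bounded, $\osc_n(C_n)\to0$ and $N^{1/2}\sup_{I_n}\eta_n\to0$, then
\begin{equation}\label{eq:null}
\bigl(T_n(c_ns)\bigr)_{s\in[1/R,1]}\to_D\mathcal T
\end{equation}
with respect to the supremum norm.
\item[(ii)] If $nc_n'\to\infty$ and $(nc_n')^{1/2}\eta_n(c_n')\to\infty$, then $T_n(c_n')\to\infty$ in probability. Here the grid may depend on $n$, as long as $k$ is fixed and $t_k$ stays bounded away from zero.
\end{enumerate}
\end{lemma}

In particular \eqref{eq:null} holds for $C_0$, for any GPC if $c_n$ is small enough, and in a $\delta$-neighborhood under \eqref{eq:adm}. Critical values for the plot as a whole can thus be taken from $\mathcal T$.

\begin{proof}
(i) Put $q_n:=p_n(c_n)$ and $L:=nq_n$, which is of order $N$. By the quantile transformation we may assume that $n_j(c)$ differs by at most one from $\#\{i\le n:V_i\le p_n(ct_j)\}$, where the $V_i$ are independent and uniform on $(0,1)$. Let
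\[
\alpha_n(u):=L^{-1/2}\bigl(\#\{i\le n:V_i\le q_nu\}-Lu\bigr),\qquad 0\le u\le1.
\]
It suffices to consider subsequences along which $q_n$ has a limit $q$. Then $\alpha_n$ converges weakly in the supremum norm to $B(u)-uY$, where $Y=qB(1/q)$ if $q>0$ and $Y=0$ if $q=0$. This is Donsker's theorem or its tail version (Einmahl, 1992), respectively.

Put $\rho_n(s):=\theta_n(c_ns)/\theta_n(c_n)$, so that $p_n(c_ns)=q_ns\rho_n(s)$. By assumption $\rho_n(s)\to1$ and $L^{1/2}(\rho_n(st_j)-\rho_n(s))\to0$, uniformly in $s\in[1/R,1]$. Asymptotic equicontinuity of $\alpha_n$ gives, uniformly in these $s$,
\[
M_j(c_ns)=Ls\rho_n(s)+L^{1/2}\Bigl(\frac{\alpha_n(st_j)}{t_j}+o_P(1)\Bigr).
\]
Neither $Ls\rho_n(s)$ nor the contribution $-sY$ to the limit depends on $j$, so both cancel in the numerator of \eqref{eq:T}. The denominator is $Ls(1+o_P(1))$, and \eqref{eq:null} follows.

(ii) Write $c=c_n'$ and $\mu:=\max_j\theta_n(ct_j)\ge1$. Then $M_j(c)$ has mean $nc\,\theta_n(ct_j)$ and variance at most $nc\mu/t_k$. Choose $i,j$ with $\theta_n(ct_i)=\mu$ and $\theta_n(ct_j)\le\mu e^{-\eta_n(c)}$. By Chebyshev's inequality,
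\[
\frac{M_i(c)-M_j(c)}{(nc\mu)^{1/2}}\ge(nc)^{1/2}\bigl(1-e^{-\eta_n(c)}\bigr)+O_P(1)\to\infty
\]
in probability, and $0<\bar M(c)\le2nc\mu$ with probability tending to one. It remains to note that $T_n\ge(M_i-M_j)^2/(2\bar M)$.
\end{proof}

We can now identify the hypothesis that the test really checks. By Lemma \ref{lem:copula} the following result is false for $k=2$.

\begin{theorem}\label{thm:converse}
Consider the harmonic grid with $k\ge3$, a copula $C$ and $\delta>0$. Then \eqref{eq:AF} holds for all sequences satisfying \eqref{eq:adm} iff $\theta(c)=m+O(c^\delta)$ as $c\downarrow0$ for some constant $m$.
\end{theorem}

\begin{proof}
If the expansion holds, then Lemma \ref{lem:plot}(i) gives $T_n(c_n)\to_D\mathcal T(1)$. This limit is the same as for a GPC, hence it is the one in \eqref{eq:AF}.

For the converse we first show that $\eta(c)=O(c^\delta)$. Otherwise there are $s_i\downarrow0$ with $b_i:=\eta(s_i)/s_i^\delta\to\infty$. Put $n(i):=\lceil b_i/(s_i\eta(s_i)^2)\rceil$. Since $\eta\le\log d$, we have
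\[
n(i)s_i\to\infty,\qquad n(i)s_i^{1+2\delta}\to0,\qquad n(i)s_i\eta(s_i)^2\to\infty.
\]
We may assume that $n(i)$ is strictly increasing. Put $c_{n(i)}:=s_i$, and $c_n:=n^{-1/(1+\delta)}$ for all other $n$. This sequence satisfies \eqref{eq:adm}, but $T_{n(i)}(s_i)\to\infty$ by Lemma \ref{lem:plot}(ii), which contradicts \eqref{eq:AF}.

Let $g(x):=\log\theta(e^{-x})$. Summing a geometric series, we see that $g_\infty(x):=\lim_{i\to\infty}g(x+i\log2)$ exists uniformly for $x\ge0$, and that $g(x)=g_\infty(x)+O(e^{-\delta x})$. The function $g_\infty$ is continuous and has the periods $\log2$ and $\log3$. Their ratio is irrational, so $g_\infty$ is constant.
\end{proof}

\section{The resolution of the plot}\label{sec:res}

Put $W:=\log R\ge2A$. In this section $K$ denotes positive constants that depend only on the grid and on $R$.

\subsection{The case of an arbitrary grid}

The following is our main result.

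\begin{theorem}\label{thm:main}
Fix a grid and define $r$ by \eqref{eq:r}.
\begin{enumerate}
\item[(i)] If $C_n$ are copulas of arbitrary dimensions with $\osc_n(C_n)/r(N)\to\infty$, then $\sup_{c\in I_n}T_n(c)\to\infty$ in probability.
\item[(ii)] Let $\eps_n>0$ satisfy $\eps_n/r(N)\to0$. Then in each dimension $d\ge2$ there are copulas $C_n$, none of them in a max-domain of attraction, such that $\osc_n(C_n)\ge\eps_n$ for large $n$ and \eqref{eq:null} holds. They do not depend on $R$.
\end{enumerate}
\end{theorem}

\begin{rem}
Suppose the hypothesis is rejected when the plot falls into a given set of curves whose boundary has probability zero under $\mathcal T$. Against the copulas in (ii), the limiting power of any such rule equals its level. The statement concerns what is visible on the scale of the plot. The exact positions of its small jumps still carry further information about the data.
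\end{rem}

For (i) we have to bound $\osc_n$ in terms of $\eta$. To this end we connect two thresholds by a chain of comparisons that the statistic does make, and we bridge the remaining gap by monotonicity. Put
\[
g(x):=\log\theta(c_ne^{-x}),\quad x\ge0,\qquad \phi(a):=\sup_{0\le x\le W}\abs{g(x+a)-g(x)},\quad a>0.
\]
Then $\osc_n(C)$ is the oscillation of $g$ on $[0,W]$, and $\sup_{I_n}\eta=\max_{j\ge2}\phi(a_j)$.

\begin{lemma}\label{lem:chain}
Let $x,y\in[0,W]$ and $y-x=\pm s_1\pm\dots\pm s_l+h$ with $s_i\in(0,A]$ and $h\ge0$. Then $g(y)-g(x)\le\phi(s_1)+\dots+\phi(s_l)+h$.
\end{lemma}

\begin{proof}
Since $p$ is nondecreasing, $g(u+v)-g(u)\le v$ for $u,v\ge0$. Split $h$ into positive steps of length at most $A$. We walk from $x$ to $y$ using these steps and the steps $\pm s_i$, in the following order. While steps of both signs remain, take a positive one if the current position is at most $W/2$, and a negative one otherwise. As $A\le W/2$, the walk stays in $[0,W]$. The remaining steps have equal signs and lead monotonically to $y$, so they stay in $[0,W]$ too. Now add the increments of $g$.
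\end{proof}

The next lemma is a quantitative form of Kronecker's theorem. It rests on the classical transference theorem of the geometry of numbers (Cassels, 1959, Chapter XI): For each $s\ge1$ there is a constant $K_s$ such that, for every norm $\norm\cdot$ on $\R^s$ with dual norm $\norm\cdot_*$,
\begin{equation}\label{eq:transference}
\sup_{\bm v\in\R^s}\min_{\bm z\in\Z^s}\norm{\bm z-\bm v}\cdot\min_{\bm b\in\Z^s\setminus\{\bm0\}}\norm{\bm b}_*\le K_s.
\end{equation}

\begin{lemma}\label{lem:osc}
For every copula $C$ and $N\ge A^{-2}$,
\[
\osc_n(C)\le K\,r(N)\Bigl(1+N^{1/2}\sup_{I_n}\eta\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\bm a:=(a_2,\dots,a_k)$ and $\omega_0:=1/(2A)$. Since $\Delta(\omega_0)=1/2$,
\begin{equation}\label{eq:trivial}
1/r(N)\le\omega_0+N^{1/2}/2\le N^{1/2}.
\end{equation}
Equip $\R^{k-1}$ with the norm $\norm{\bm z}:=\max(N^{-1/2}\norm{\bm z}_1,\abs{\bm z\cdot\bm a})$. It is the restriction of the norm $\max(N^{-1/2}\norm{\bm z}_1,\abs u)$ to the subspace $u=\bm z\cdot\bm a$ of $\R^k$. The Hahn--Banach theorem therefore gives
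\[
\norm{\bm b}_*=\min_{\omega\in\R}\bigl(\abs\omega+N^{1/2}\norm{\bm b-\omega\bm a}_\infty\bigr).
\]
Let $\bm b\ne\bm0$ be an integer vector. For $\abs\omega\ge\omega_0$ the expression in parentheses is at least $1/r(N)$ by definition. For $\abs\omega<\omega_0$ it is at least $\abs\omega+N^{1/2}(1-\abs\omega A)$. This is nonincreasing in $\abs\omega$, hence at least $\omega_0+N^{1/2}/2\ge1/r(N)$. By \eqref{eq:transference}, every point of $\R^{k-1}$ is thus within distance $\rho:=K_{k-1}r(N)$ of an integer vector.

Let $x,y\in[0,W]$, and let $\bm z\in\Z^{k-1}$ be within distance $\rho$ of $(0,\dots,0,(y-x-\rho)/A)$. Then $h:=y-x-\bm z\cdot\bm a\in[0,2\rho]$ and, by \eqref{eq:trivial},
\[
\norm{\bm z}_1\le N^{1/2}\rho+\frac{W+\rho}A\le\Bigl(2K_{k-1}+\frac WA\Bigr)N^{1/2}r(N).
\]
Lemma \ref{lem:chain} gives $g(y)-g(x)\le\norm{\bm z}_1\sup_{I_n}\eta+2\rho$, and the assertion follows.
\end{proof}

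\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Lemma \ref{lem:osc} shows that $N^{1/2}\sup_{I_n}\eta_n\to\infty$. Apply Lemma \ref{lem:plot}(ii) at points $c_n'\in I_n$ where $\eta_n$ is at least half of this supremum.

(ii) Let $\omega_n$ attain the minimum in \eqref{eq:r}. The assumption means that
\[
\eps_n\omega_n\to0\qquad\text{and}\qquad\eps_nN^{1/2}\Delta(\omega_n)\to0.
\]
As $\omega_n\ge1/(2A)$, we also have $\eps_n\to0$. Hence $C_n:=C_{\eps_n,\omega_n}$ is defined for large $n$. The period $1/\omega_n$ is at most $2A\le W$, so
\[
\osc_n(C_n)=\log\frac{1+\eps_n}{1-\eps_n},
\]
which is at least $\eps_n$ and tends to zero. Moreover $\theta_n\ge1$, and \eqref{eq:theta} gives
\[
\abs{\theta_n(ct_j)-\theta_n(c)}\le3\pi\eps_n\dz{\omega_na_j},\qquad 0<c\le\tfrac12.
\]
Thus $N^{1/2}\sup_{I_n}\eta_n\to0$, and Lemma \ref{lem:plot}(i) applies.
\end{proof}

\subsection{Optimal grids}

The resolution is limited by the dimension $\nu\le k-1$ of the vector space that $a_2,\dots,a_k$ span over $\Q$.

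\begin{theorem}\label{thm:optimal}
Every grid satisfies
\[
r(N)\ge K^{-1}N^{-\frac12+\frac1{2\nu}},\qquad N\ge1.
\]
For $k\ge3$, the grid with $a_j=2^{(j-2)/(k-1)}$, $2\le j\le k$, satisfies
\[
r(N)\le KN^{-\frac12+\frac1{2(k-1)}},\qquad N\ge1,
\]
and is therefore of optimal order among all grids of $k$ points.
\end{theorem}

Upper bounds on $r$ will come from the following implication, valid for $\beta\ge0$:
\begin{equation}\label{eq:upper}
\inf_{\omega\ge1/(2A)}\omega^\beta\Delta(\omega)>0\quad\Longrightarrow\quad\sup_{N\ge1}N^{1/(2+2\beta)}r(N)<\infty.
\end{equation}
To see it, treat the cases $\omega\ge N^{1/(2+2\beta)}$ and $\omega<N^{1/(2+2\beta)}$ in \eqref{eq:r} separately.

\begin{proof}[Proof of Theorem \ref{thm:optimal}]
Extend $A$ to a basis of the above vector space and divide this basis by a suitable positive integer. We obtain $e_1,\dots,e_\nu$ with $0<e_1\le A$ such that each $a_j$ is an integer combination of the $e_i$. If $\nu=1$, then $\Delta(1/e_1)=0$ and $r(N)\ge e_1$.

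If $\nu\ge2$, put $Q:=N^{(\nu-1)/(2\nu)}$. Dirichlet's theorem provides an integer $1\le q\le Q$ with $\dz{qe_i/e_1}\le Q^{-1/(\nu-1)}$ for $2\le i\le\nu$. Then $\omega:=q/e_1\ge1/A$ satisfies
\[
\omega+N^{1/2}\Delta(\omega)\le K\bigl(Q+N^{1/2}Q^{-1/(\nu-1)}\bigr)=2KQ.
\]
This proves the lower bound.

For the special grid, $a_2=1,a_3,\dots,a_k$ is a basis of the real number field $\Q(2^{1/(k-1)})$. By Perron's theorem (Cassels, 1957, Chapter V),
\[
\max_{3\le j\le k}\dz{qa_j}\ge K^{-1}q^{-1/(k-2)}\qquad\text{for all integers }q\ge1.
\]
Let $q$ be an integer nearest to $\omega\ge1/(2A)$. If $q=0$, then $\Delta(\omega)\ge\omega\ge1/(2A)$. Otherwise $q\le2\omega$ and $\dz{qa_j}\le\dz{\omega a_j}+a_j\dz\omega\le3\Delta(\omega)$. Hence \eqref{eq:upper} applies with $\beta=1/(k-2)$.
\end{proof}

\subsection{The harmonic grid}

Now let $a_j=\log j$, and put
\[
\beta_k:=\limsup_{\omega\to\infty}\frac{\log(1/\Delta(\omega))}{\log\omega},\qquad k\ge3.
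\]

\begin{theorem}\label{thm:harmonic}
The harmonic grid has the following properties.
\begin{enumerate}
\item[(i)] For $k\ge2$ and $N\ge1$ we have $r(N)\ge K^{-1}N^{-1/2+1/(2\pi(k))}$.
\item[(ii)] For $k=3$ and $k=4$ this bound is attained along a sequence:
\[
0<\liminf_{N\to\infty}N^{1/4}r(N)<\infty.
\]
\item[(iii)] For $k\ge3$,
\[
\limsup_{N\to\infty}\frac{\log r(N)}{\log N}=-\frac1{2+2\beta_k}.
\]
Here $\beta_k\le4.125$ for all $k\ge3$, and $\beta_k\le15/\log k$ for all sufficiently large $k$. In particular $r(N)=O(N^{-1/2+8/\log k})$ for each sufficiently large $k$.
\end{enumerate}
\end{theorem}

\begin{rem}
Since $\pi(k)<k-1$ for $k\ge4$, the harmonic grid then loses a power of $N$ against the grid in Theorem \ref{thm:optimal}. By (i) and (iii), $r(N)=N^{-1/2+1/(2\pi(k))+o(1)}$ holds iff $\beta_k=1/(\pi(k)-1)$. Via Khinchin's transference principle, this value is predicted by the Lang--Waldschmidt conjecture on linear forms in logarithms (Lang, 1978). We do not prove it. The proof below shows that $1+\beta_3=1+\beta_4$ is the irrationality exponent of $\log3/\log2$.
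\end{rem}

\begin{exam}
Let $k=4$ and $\omega=12/\log2$. Then $\dz{\omega\log2}=\dz{\omega\log4}=0$, and $\dz{\omega\log3}=0.0195\ldots$ because $3^{12}$ is close to $2^{19}$. Under $C_{\eps,\omega}$ the function $\theta$ ranges over an interval of length $3\eps$. At every $c\le1/2$, the four values of $\theta$ that the test compares differ by less than $6.2\%$ of this length.
\end{exam}

The bound for large $k$ requires small integer combinations of $\log1,\dots,\log k$ with controlled size. We obtain them from Hermite--Pad\'e approximations to logarithms, a standard tool for irrationality measures; see, e.g., Rhin and Toffin (1986). The \emph{height} of a linear form is the sum of the absolute values of its coefficients. We write $D_q:=\operatorname{lcm}(1,\dots,q)$ and use that $D_q\le3^q$ (Hanson, 1972) and $D_q^{1/q}\to e$ (the prime number theorem).

\begin{lemma}\label{lem:pade}
We have $\beta_k\le15/\log k$ for all sufficiently large $k$.
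\end{lemma}

\begin{proof}
Put $\ell:=\lfloor\log^2k\rfloor$, $b:=k-\ell$, and for integers $q\ge1$
\[
f(x):=\frac{\ell!}{\prod_{i=0}^\ell(x+b+i)},\qquad J_q:=\int_0^\infty x^{q-1}f(x)^q\,dx,\qquad L_q:=D_\ell^qD_qJ_q.
\]

We first show that $L_q$ is an integer combination of $1,\log b,\dots,\log k$ of height at most $(12^{\ell+1}k)^q$. With $y=x+b+i$ we have
\[
f(x)=(-1)^i\binom\ell i\frac1y\prod_{0\le j\le\ell,\,j\ne i}\Bigl(1+\frac y{j-i}\Bigr)^{-1}.
\]
In the partial fraction expansion $f(x)^q=\sum_{i=0}^\ell\sum_{s=1}^qe_{i,s}(x+b+i)^{-s}$, the number $e_{i,s}$ is therefore $\pm\binom\ell i^q$ times the coefficient of $y^{q-s}$ in $\prod_{j\ne i}(1+y/(j-i))^{-q}$. Hence $D_\ell^qe_{i,s}\in\Z$. Cauchy's estimate on $\abs y=1/2$ gives $\abs{e_{i,s}}\le\binom\ell i^q2^{\ell q+q-s}$, and so $\sum_{i,s}\abs{e_{i,s}}\le(2\cdot4^\ell)^q$.

Expand $x^{q-1}$ in powers of $x+b+i$. Since $x^{q-1}f(x)^q=O(x^{-2})$ at infinity, the polynomial terms cancel, and
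\[
x^{q-1}f(x)^q=\sum_{i,s}\sum_{u=0}^{s-1}e_{i,s}\binom{q-1}u(-b-i)^{q-1-u}(x+b+i)^{u-s}.
\]
For the same reason, the coefficients of the terms with $u=s-1$ add up to zero. Integration thus shows that $J_q$ is the sum of the numbers
\[
\pm e_{i,s}\binom{q-1}u(b+i)^{q-s}\times
\begin{cases}\log(b+i),&u=s-1,\\ 1/(s-1-u),&0\le u\le s-2.\end{cases}
\]
Multiplication by $D_\ell^qD_q$ clears all denominators. The height is at most $3^{\ell q}3^q(2\cdot4^\ell)^q(2k)^q=(12^{\ell+1}k)^q$, as claimed.

Next we determine the size of $L_q$. Since $J_q=\int_0^\infty(xf(x))^q\,dx/x$, we have $J_q^{1/q}\to\max_{x>0}xf(x)\le(\ell/b)^\ell$. Thus $L_q^{1/q}$ tends to a limit $\rho$ with $0<\rho\le e(3\ell/b)^\ell$. As $k\to\infty$,
\[
\frac{\log(12^{\ell+1}k)}{\log(1/\rho)}\le\frac{\log12+o(1)}{\log k},
\]
and $\log12<2.49$. Fix a large $k$ and put $\gamma:=2.49/\log k<1/2$. Then there is $0<\gamma'<\gamma$ such that $L_q$ has height at most $\rho^{-\gamma'q}$ for all $q$. From now on $q\to\infty$.

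We now remove the constant term $z_q\in\Z$ of $L_q$. Put $X:=\rho^{-q}$ and $q':=\lceil(1+\gamma)q\rceil$. Then $L_q=X^{-1+o(1)}$ has height at most $X^{\gamma'}$, and $L_{q'}=X^{-1-\gamma+o(1)}$ has height $O(X^{\gamma'(1+\gamma)})$. In particular $z_qL_{q'}=o(L_q)$. Put
\[
\Lambda_q:=\begin{cases}L_{q'},&z_{q'}=0,\\ z_{q'}L_q-z_qL_{q'},&z_{q'}\ne0.\end{cases}
\]
In both cases $\Lambda_q$ is an integer combination of $\log b,\dots,\log k$ alone. For large $q$ its height is at most $X^{3\gamma}$, and
\[
X^{-1-\gamma+o(1)}\le\abs{\Lambda_q}\le\tfrac12X^{-1+2\gamma}.
\]

Given a large $\omega$, take the least $q$ with $X^{1-2\gamma}\ge\omega$. Then $\omega=X^{1-2\gamma+o(1)}$ and $\omega\abs{\Lambda_q}\le1/2$, so that
\[
X^{3\gamma}\Delta(\omega)\ge\dz{\omega\Lambda_q}=\omega\abs{\Lambda_q}\ge X^{-3\gamma+o(1)}.
\]
Hence $\beta_k\le6\gamma/(1-2\gamma)$, which is at most $15/\log k$ for large $k$.
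\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harmonic}]
By unique factorization $\nu=\pi(k)$, so (i) follows from Theorem \ref{thm:optimal}.

Let $k\ge3$ and $\tau:=\log3/\log2$. For $\omega\ge1/(2A)$ let $q$ be an integer nearest to $\omega\log2$. If $q=0$, then $\Delta(\omega)\ge\log2/(2A)$. Otherwise
\begin{equation}\label{eq:tau}
1\le q\le2\omega\qquad\text{and}\qquad\dz{q\tau}\le\dz{\omega\log3}+\tau\dz{\omega\log2}\le3\Delta(\omega).
\end{equation}
Let $q_i$ be the denominators of the convergents of $\tau$. They satisfy $\dz{q\tau}\ge1/(2q_i)$ for $1\le q<q_i$. Take $N=q_i^4$. Whether $q=0$, $1\le q<q_i$ or $q\ge q_i$, we obtain $\omega+N^{1/2}\Delta(\omega)\ge q_i/K$. Thus $r(N)\le KN^{-1/4}$ for these $N$, which together with (i) proves (ii).

Salikhov (2007) proved that $\abs{z_0+z_1\log2+z_2\log3}\ge H^{-4.125-o(1)}$ for integers $z_0,z_1,z_2$ as $H:=\max_i\abs{z_i}\to\infty$; see Wu and Wang (2014) for a slight improvement. By \eqref{eq:tau} this gives $\beta_k\le4.125$. The other bound on $\beta_k$ is Lemma \ref{lem:pade}. For $k\in\{3,4\}$ we also have $\Delta(q/\log2)=\dz{q\tau}$, which together with \eqref{eq:tau} identifies $1+\beta_k$ as the irrationality exponent of $\tau$.

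It remains to prove the formula in (iii). The function $\Delta$ is continuous, and it is positive on $(0,\infty)$ because $\tau$ is irrational. So \eqref{eq:upper} applies to every $\beta>\beta_k$. If $0\le\beta<\beta_k$, or if $\beta=0$, then there are $\omega_i\to\infty$ with $\Delta(\omega_i)\le\omega_i^{-\beta}$. For $N=\omega_i^{2+2\beta}$ this gives $1/r(N)\le2\omega_i=2N^{1/(2+2\beta)}$. Let $\beta\to\beta_k$ in both bounds.
\end{proof}

\section{Testing via a random grid}\label{sec:random}

By Theorem \ref{thm:optimal} no fixed grid reaches the order $N^{-1/2}$. The copulas responsible for this are tuned to the grid, which suggests choosing the grid at random. Draw $a$ uniformly from $[\log2,\log4]$, independently of the data, and compute the whole plot with $k=2$ and $t_2=e^{-a}$. Let $R\ge16$. Conditionally on $a$, the null limit is given by Lemma \ref{lem:plot}(i). In particular, the $p$-values are obtained from the distribution of $(e^a-1)\xi_1^2/2$.

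\begin{theorem}\label{thm:random}
\begin{enumerate}
\item[(i)] If $C_n$ are copulas of arbitrary dimensions with $N^{1/2}\osc_n(C_n)\to\infty$, then the plot with random ratio satisfies $\sup_{c\in I_n}T_n(c)\to\infty$ in probability.
\item[(ii)] If $N^{1/2}\eps_n\to0$, then in each dimension $d\ge2$ there are copulas $C_n$ with $\osc_n(C_n)\ge\eps_n$ for large $n$ such that the total variation distance between samples of size $n$ from $C_n$ and from $C_0$ tends to zero. Hence no test improves on the order in \textup{(i)}.
\end{enumerate}
\end{theorem}

The key is that a function with a large oscillation cannot have many approximate periods. The proof adapts the usual packing bound for the diameter of a Cayley graph.

\begin{lemma}\label{lem:random}
For every copula $C$ with $\osc_n(C)>0$ and every $\zeta>0$,
\[
P(\phi(a)\le\zeta)\le\frac{(18+2W)\,\zeta}{\osc_n(C)}.
\]
\end{lemma}

\begin{proof}
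Put $S:=\{s\in[\log2,\log4]:\phi(s)\le\zeta\}$, and assume that $\kappa:=P(a\in S)>0$. Fix $s_0\in S$. The image $\bar S$ of $S$ in the circle $\R/s_0\Z$ has length $\kappa\log2$, so it covers a fraction at least $\kappa/2$ of the circle. By Steinhaus' theorem $\bar S-\bar S$ contains a neighborhood of zero. Every point of the circle is therefore a finite sum of elements of $\bar S\cup(-\bar S)$.

Let $x,y\in[0,W]$, and take a shortest such representation of the class of $y-x$, with partial sums $u_0=0,u_1,\dots,u_l$. The sets $u_{3i}+\bar S$, $0\le3i\le l$, are disjoint, since otherwise three or more summands could be replaced by two. Hence $l\le6/\kappa$.

Lifting to $\R$, we obtain $y-x=\pm s_1\pm\dots\pm s_l+zs_0$ with $s_i\in S$ and an integer $z$ with $\abs z\le2l+W/\log2$. Lemma \ref{lem:chain}, with $A=\log4$ and $h=0$, gives
\[
g(y)-g(x)\le(3l+2W)\zeta\le(18+2W)\zeta/\kappa.
\]
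Take the supremum over $x$ and $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
(i) Write $\phi_n$ for the function $\phi$ of $C_n$. By Lemma \ref{lem:random} there are $b_n\to\infty$ with $P(N^{1/2}\phi_n(a)>b_n)\to1$. Lemma \ref{lem:plot}(ii) applies along every sequence of values of $a$ that satisfy this inequality. For each fixed $x$ we thus have $P(\sup_{I_n}T_n\le x\mid a)\to0$ uniformly over these values, and (i) follows.

(ii) In the proof of Lemma \ref{lem:copula} take $\eps=\eps_n$ and $\omega=1/W$, but replace $w$ by $1/2$ on $(c_n,1-c_n)$. By \eqref{eq:w} this does not change $\theta$ on $(0,c_n]$, so the resulting copula $C_n$ has $\osc_n(C_n)\ge\eps_n$. Its density with respect to $C_0$ is $2w(u_1)$ on $\{u_2=u_1\}$ and $2(1-w(u_1))$ on $\{u_2=1-u_1\}$. By \eqref{eq:wbound}, the $\chi^2$-divergence of $C_n$ from $C_0$ is
\[
\int_0^1(2w(u)-1)^2\,du=O(c_n\eps_n^2)=o(1/n).
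\]
The $\chi^2$-divergence of the samples is therefore $(1+o(1/n))^n-1\to0$.
\end{proof}

\section{Unknown margins and processes}\label{sec:ext}

\subsection{Observing data with unknown margins}

Suppose that $d$ is fixed and that the data have copula $C_n$ and unknown continuous margins. Following Aulbach and Falk (2013, Section 4.2), select $m_n$ of the $n$ indices in advance. Let $\hat n(c)$ be the number of selected observations that exceed, in some component, the empirical $(1-c)$-quantile of all $n$ observations. Define $\hat T_n$ by \eqref{eq:T} with $\hat n(ct_j)$ in place of $n_j(c)$.

\begin{theorem}
If $m_n/n\to0$ and $m_nc_n\to\infty$, then Theorems \ref{thm:main} and \ref{thm:random}\textup{(i)} hold for $\hat T_n$ with $N:=m_nc_n$.
\end{theorem}

\begin{proof}
Let $\tilde n(c)$ be the corresponding count based on the true quantiles. Errors of order $o_P(N^{1/2})$ in the counts do not affect the proof of Lemma \ref{lem:plot} on $I_n$. It is therefore enough to show that $\hat n(c)-\tilde n(c)=o_P(N^{1/2})$ uniformly in $c\in[\sigma c_n,c_n]$, for each fixed $\sigma\in(0,1)$.

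Choose $\gamma_n$ with $\gamma_n(nc_n)^{1/2}\to\infty$ and $\gamma_nN^{1/2}\to0$. On the uniform scale, the $d$ empirical $(1-c)$-quantiles equal $1-c(1+O_P((nc_n)^{-1/2}))$, uniformly in these $c$. With probability tending to one, both $\hat n(c)$ and $\tilde n(c)$ thus lie between $\tilde n(c(1-\gamma_n))$ and $\tilde n(c(1+\gamma_n))$ for all these $c$. Since $p_n$ is Lipschitz with constant $d$, the expectations of the two bounds differ by at most $2dN\gamma_n=o(N^{1/2})$. Their centered parts differ by $o_P(N^{1/2})$ uniformly in $c$, by the equicontinuity of the process $\alpha_n$ in the proof of Lemma \ref{lem:plot}, now formed from $m_n$ observations with $q_n=p_n(2c_n)$.
\end{proof}

\subsection{The case of copula processes}

Let $\bm U=(U_t)_{t\in[0,1]}$ have continuous paths and uniform margins. Put $p(c):=P(\sup_tU_t>1-c)$, and let $n_j(c)$ count the observed paths that exceed $1-ct_j$ somewhere. The process $\bm U$ is a \emph{generalized Pareto copula process} (GPCP) if
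\[
P(U_t\le1+f(t),\,t\in[0,1])=1-E\Bigl(\sup_{t\in[0,1]}\abs{f(t)}Z_t\Bigr)
\]
for all $f\le0$ with finitely many discontinuities and sufficiently small supremum norm. Here the generator $(Z_t)$ is bounded, nonnegative and continuous, with $E(Z_t)=1$.

\begin{theorem}
Theorems \ref{thm:main} and \ref{thm:random}\textup{(i)} hold for copula processes in place of copulas.
\end{theorem}

\begin{proof}
Lemmas \ref{lem:plot}, \ref{lem:chain}, \ref{lem:osc} and \ref{lem:random} use only that $p$ is nondecreasing and left continuous with $p(c)\ge c$. It remains to find a copula process that satisfies \eqref{eq:theta} and is a GPCP for $\eps=0$.

Extend the right-hand side of \eqref{eq:theta} to $c\in(0,1)$ and put $\bar p(c):=\min(c\theta(c),1)$. This function is continuous and nondecreasing, with $0<\bar p(c)-c\le\min(c,1-c)$. Hence
\[
c\mapsto\exp\Bigl(\int_{1/2}^c\frac{du}{\bar p(u)-u}\Bigr)
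\]
is an increasing bijection from $(0,1)$ onto $(0,\infty)$. Its inverse $G$ satisfies $(vG(v))'=\bar p(G(v))$.

Let $V$ have the df $\bar p\circ G$, and let $\Theta$ be uniform on $(0,1)$ and independent of $V$. Put $Y_t:=2\dz{\Theta+t}$ and $U_t:=1-G(V/Y_t)$, where $G(\infty):=1$. The paths of $\bm U$ are continuous. Each $Y_t$ is uniform on $(0,1)$, so
\[
P(V/Y_t\le v)=\frac1v\int_0^v\bar p(G(u))\,du=G(v),
\]
and $U_t$ is uniform as well. Since $\sup_tY_t=1$, we obtain $p(c)=P(G(V)<c)=\bar p(c)$, which gives \eqref{eq:theta}.

If $\eps=0$, then $G(v)=v^{1/2}/2$ and $P(V\le v)=3v^{1/2}/4$ for $v\le1$. For $-1/2\le f\le0$ this yields
\[
P(U_t>1+f(t)\text{ for some }t)=P\Bigl(V<4\sup_tf(t)^2Y_t\Bigr)=E\Bigl(\sup_t\abs{f(t)}\tfrac32Y_t^{1/2}\Bigr).
\]
Thus $\bm U$ is a GPCP with generator $Z_t=\frac32Y_t^{1/2}$.
\end{proof}

\end{document}
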